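\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Quantized Leader-Following Consensus under Arbitrarily Severe Network-Wide DoS Attacks: What Can Be Held, and at What Data Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zooming-in and holding allows agents to agree on a constant despite severe Denial-of-Service (DoS) attacks. This paper determines the motions on which they can agree. Uncertain nonlinear followers, started in given compact sets, must track the bounded output of a leader at the sampling instants. Packets take $q$ values, transmissions are acknowledged, and an attack blocks all links at once. First, let the leader be a continuous map on a compact space that knows its own model and state. We prove a data-rate theorem for every guaranteed growth $s(k)\to\infty$ of the number of delivered packets, however slow: the critical value of $\log q$ is a packing-type entropy measured on the scale $s$. Two levels withstand all attacks with bounded consecutive losses if and only if the output entropy is zero, and all non-permanent attacks if and only if no closed invariant set is sensitive. Second, let the leader's output be any bounded stationary process, observed causally. The minimax mean-square error under non-permanent attacks equals the power in its continuous spectrum. Under bounded consecutive losses it equals the variance left after conditioning on the Pinsker $\sigma$-field, and one model-free randomized binary protocol attains it.
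\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{GENTS} that cooperate over a digital network face two restrictions. A packet carries finitely many bits, and a Denial-of-Service (DoS) attacker decides which packets arrive. The usual outcome is a trade-off, in which a given data rate tolerates attacks up to a certain fraction of time. Ran, Feng, Li, and Xie \cite{Ran} showed that the trade-off can disappear. Their agents cancel their own dynamics with an extended state observer (ESO), refine a three-level quantizer after each successful transmission, and hold still in between. Practical consensus is then reached under any attack with bounded consecutive losses.

The quantity held in \cite{Ran} is a constant. Many networks must instead agree on a motion, such as an oscillation or a transition between operating points. This leads to three questions. Which motions can be held through arbitrarily severe attacks? How many bits do the others need? When exact agreement is impossible, how much of the motion can be saved?

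\subsection{Literature Review}

Consensus with a finite-level quantizer and a shrinking scale was established in \cite{Li}. The standard DoS model \cite{DT} bounds the frequency and duration of the attacks. It has been used for data-rate conditions for linear plants \cite{Feng21}, for quantized consensus of linear agents \cite{FI}, and for self-triggered coordination \cite{Sen}. See \cite{Cao} for recent work on cooperative output regulation under DoS. In the model of \cite{DT}, and also in \cite{Ran}, the number of delivered packets grows linearly with time.

In that linear regime, the critical rate for observing a nonlinear system is governed by topological entropy \cite{Savkin,MP,KY}. The proofs encode successive time blocks separately, which costs nothing when the number of distinguishable trajectories grows exponentially. These results give no threshold when the delivered packets have density zero and the motion has entropy zero. Yet this is the regime in which holding is of most interest.

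Ergodic theory has several ways to distinguish systems of zero entropy. Slow entropy \cite{KT} measures subexponential growth, and packing entropy \cite{FH} regularizes growth rates by countable covers. Hereditarily non-sensitive systems, and their relation to separability of the set of orbits, were studied in \cite{GM}. Discrete spectrum was characterized by low complexity in \cite{Kush,Fer}. Sources that can be encoded at vanishing rate were considered in \cite{Berger}. We borrow these notions. To our knowledge, they have not been shown to give the limits of causal tracking under DoS.

\subsection{Main Contribution}

We answer the three questions for acknowledged, network-wide attacks.
\begin{enumerate}
\item For a leader that knows its model and state, Theorem 1 gives the critical data rate for \emph{every} attack budget. The main difficulty is that time blocks can no longer be encoded separately. We build a single nested code that is asymptotically optimal at all horizons, using the sparse partitions of Awerbuch and Peleg \cite{AP}. The code never zooms out.
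\item For the same leaders, Theorem 2 characterizes tolerance of all bounded attacks, tolerance of all non-permanent attacks, and the existence of an error bound that depends only on the number of delivered packets. The three conditions are different. Corollary 1 gives the leaderless version.
\item For a bounded stationary leader, which may be noisy or chaotic and is observed only causally, Theorems 3 and 4 give the exact minimax mean-square error for both attack classes. Under non-permanent attacks, no nonlinear protocol does better than holding the amplitudes of the spectral lines.
\end{enumerate}

Section II formulates the problem. Sections III and IV treat known and uncertain leaders, respectively. Section V gives examples and Section VI concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}

We write $\log$ for the base-two logarithm and $\mathrm{sat}$ for the projection of $\mathbb{R}$ onto $[-1,1]$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. Shannon entropy and mutual information are $H$ and $I$, in nats. The imaginary unit is $\mathrm{i}$.

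\subsection{Graph Theory}

The network is a directed graph on $\{0,1,\ldots,N\}$, $N\geq1$. Agent $0$ is the leader.

\emph{Assumption A1:} The graph contains a spanning tree rooted at the leader. The agents share a clock and know $N$, and each follower knows its parent and depth.

\subsection{Problem Formulation}

The followers are the strict-feedback agents of \cite{Ran}, written in the normal form
\begin{equation}\label{agent}
\left\{\begin{aligned}
\dot\rho_{ij}&=\rho_{i,j+1},\quad 1\le j\le r-1,\\
\dot\rho_{ir}&=F_i(\rho_i,z_i,\omega_i)+u_i,\\
\dot z_i&=F_{i0}(\rho_i,z_i,\omega_i),\qquad y_i=\rho_{i1}.
\end{aligned}\right.
\end{equation}
Follower $i$ measures only $y_i$. The functions $F_i,F_{i0}$ are $C^1$. They are unknown, apart from bounds on them and their derivatives over compact sets.

\emph{Assumption A2:} The initial states lie in given compact sets, and $\omega_i,\dot\omega_i$ obey given bounds.

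\emph{Assumption A3:} For every $b$ there is a known $b'$ such that $\|z_i(t)\|\le b'$ whenever $\|\rho_i\|\le b$ on $[0,t]$.

The leader has an output $x(k)\in[-1,1]$. In slot $k\ge0$, that is, at time $kT$, every agent broadcasts one of $q\ge2$ symbols.

\emph{Assumption A4:} In each slot either all packets arrive or none does, and every agent then learns which was the case.

An attack is described by its set $V=\{v_1<v_2<\cdots\}$ of successful slots. Let
\[
s_V(k)=|V\cap\{0,\ldots,k-1\}|.
\]
The attack is \emph{non-permanent} if $V$ is infinite. It is \emph{bounded} if, for some $B$, any $B$ consecutive slots contain a success. Bounded attacks are those considered in \cite{Ran}.

A \emph{protocol} specifies the leader's symbols. It also specifies the symbols and control of each follower as deterministic causal functions of its measurements and receptions. Memory is not restricted. All our impossibility proofs rest on the following fact.

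\smallskip
\noindent(P) \emph{Fix the attack and the followers' initial states and disturbances. Then $y_i(0),y_i(T),\ldots,y_i(kT)$ are determined by the first $s_V(k)$ symbols that the leader delivers.}
\smallskip

In our protocols the leader produces a stream of symbols and advances by one symbol at each success. Each follower forwards its parent's stream with a delay of one success. After slot $k-1$, every follower therefore has at least $s_V(k)-N$ symbols. From these it computes an estimate $\hat x_i(k)\in[-1,1]$, which is $0$ unless otherwise specified. The next lemma turns estimates into outputs.

\emph{Lemma 1: Under Assumptions A2 and A3, there are a bounded ESO-based output feedback and a constant $C$ such that
\[
|y_i(kT)-\hat x_i(k)|\le Ce^{-k},\quad k\ge0,
\]
for every sequence $\hat x_i(k)\in[-1,1]$ with $\hat x_i(0)=0$ in which $\hat x_i(k)$ is available at time $(k-1)T$.}

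\emph{Proof:} See Appendix B. \hfill\IEEEQED

Assumptions A1 to A4 are in force throughout.

\section{Quantized Consensus with a Known Nonlinear Leader}

In this section $X$ is a compact metric space, and $f:X\to X$ and $g:X\to[-1,1]$ are continuous and known to all agents. The leader alone knows its initial state $\xi\in X$, and
\[
x(k)=x_\xi(k)=g(f^k(\xi)).
\]
A protocol \emph{achieves consensus} under an attack if $y_i(kT)-x_\xi(k)\to0$ for all $i$, all $\xi\in X$, and all admissible initial states and disturbances of the followers.

\subsection{Protocol Design}

A \emph{budget} is the function $s=s_{V_0}$ of some non-permanent attack $V_0$. An attack $V$ \emph{respects} $s$ if $s-s_V$ is bounded above. The model of \cite{DT} leads to budgets $\lfloor pk\rfloor$. Here $s$ may grow arbitrarily slowly.

Define the continuous pseudometrics
\[
d_k(\xi,\xi')=\max_{0\le\tau\le k}|x_\xi(\tau)-x_{\xi'}(\tau)|.
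\]
Let $n(Y,k,\varepsilon)\ge1$ be the least positive number of sets of $d_k$-diameter at most $\varepsilon$ that cover $Y\subseteq X$. It is finite, and it does not change when $Y$ is replaced by its closure. The \emph{output entropy} is
\[
h=\sup_{\varepsilon>0}\limsup_{k\to\infty}\frac{\log n(X,k,\varepsilon)}{k}.
\]
The \emph{entropy on the scale $s$} is
\begin{equation}\label{hs}
h_s=\sup_{\varepsilon>0}\ \inf_{X=\bigcup_pY_p}\ \sup_p\ \limsup_{k\to\infty}\frac{\log n(Y_p,k,\varepsilon)}{s(k)},
\end{equation}
where the infimum is over countable covers.

Efficient covers at different horizons need not be nested, and their common refinement may be much larger than each of them. The following lemma controls this growth. Its proof is the ball-growing argument of \cite{AP}.

\emph{Lemma 2: Let a pseudometric space $W$ be covered by at most $n$ sets of diameter at most $\varepsilon$, where $n\geq1$. For every integer $t\ge1$, $W$ has a finite partition into cells of diameter at most $6t\varepsilon$ such that every subset of diameter at most $\varepsilon$ meets at most $1+n^{1/t}\ln n$ cells.}

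\emph{Proof:} Choose $Z\subseteq W$ with $|Z|\le n$, and assign to each point of $W$ a representative in $Z$ within distance $\varepsilon$. We split $Z$ into clusters in phases.

At the start of a phase, let $A$ be the set of unclustered points. While $A\neq\emptyset$, pick $z\in A$ and let $A_u$ be the set of points of $A$ within distance $3u\varepsilon$ of $z$. Since $|A_0|\ge1$ and $|A_t|\le n$, some $u<t$ satisfies $|A_{u+1}|\le n^{1/t}|A_u|$. Make $A_u$ a cluster and delete $A_{u+1}$ from $A$.

The clusters of one phase are more than $3\varepsilon$ apart. They contain at least a fraction $n^{-1/t}$ of the points that were unclustered when the phase began. Hence there are at most $1+n^{1/t}\ln n$ phases.

A cell is the set of points whose representatives lie in a given cluster. Its diameter is at most $6(t-1)\varepsilon+2\varepsilon$. The representatives of a set of diameter at most $\varepsilon$ are within $3\varepsilon$ of each other, so this set meets at most one cell per phase. \hfill\IEEEQED

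Suppose that $h_s<\log q$. Choose $R>h_s$ and $\lambda>1$ with $\lambda R<\log q$. For $j,l\ge1$, set
\[
m_j=\lceil\lambda^j\rceil,\quad k_j=\max\{k:s(k)\le m_j\},\quad \varepsilon_l=2/l^2.
\]
Then $s(k_j)=m_j$. The protocol is built in four steps.

\emph{Step 1 (Accuracy levels):} For each $l$, (\ref{hs}) provides a countable cover whose members have growth rate below $R$ at accuracy $\varepsilon_l$. Finite unions of members have the same property. By admitting members slowly enough, we obtain sets $X_{l,1}\subseteq X_{l,2}\subseteq\cdots$, possibly empty at first, with union $X$ and
\begin{equation}\label{cover}
n(X_{l,j},k_j,\varepsilon_l)\le2^{Rm_j}.
\end{equation}
Since $\varepsilon_1=2$, we take $X_{1,j}=X$. Let $l_j(\xi)$ be the largest $l\le j$ with $\xi\in X_{l,j}$. For each $\xi$, this sequence is nondecreasing and tends to infinity.

\emph{Step 2 (Nested cells):} Apply Lemma 2 to each set $\{\xi:l_j(\xi)=l\}$, with the pseudometric $d_{k_j}$ and with $\varepsilon=\varepsilon_l$, $n=2^{Rm_j}$, $t=l$. This gives a finite partition $\mathcal P_j$ of $X$. Let $\mathcal Q_j$ be the common refinement of $\mathcal P_1,\ldots,\mathcal P_j$, with $\mathcal Q_0=\{X\}$. The cell $Q_j(\xi)\in\mathcal Q_j$ that contains $\xi$ satisfies
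\begin{equation}\label{diam}
\mathrm{diam}_{d_{k_j}}Q_j(\xi)\le12/l_j(\xi).
\end{equation}

\emph{Step 3 (Codewords):} The history $\mathbf l=(l_1,\ldots,l_j)$ is constant on each cell of $\mathcal Q_j$ and takes at most $j!$ values. Let $M(\mathbf l)$ be the number of cells with history $\mathbf l$. For every $j\ge1$, put the mass $2^{-j}/(j!M(\mathbf l))$ on one point of each such cell. The sum of these masses is a discrete measure $\mu$ with $\mu(X)\le1$. By Kraft's inequality, the cells $Q'\in\mathcal Q_j$ inside a cell $Q\in\mathcal Q_{j-1}$ have a $q$-ary prefix code with lengths
\begin{equation}\label{length}
1+\left\lceil\log_q\frac{\mu(Q)}{\mu(Q')}\right\rceil.
\end{equation}

\emph{Step 4 (Zooming-in and holding):} The leader sends the codewords of $Q_1(\xi),Q_2(\xi),\ldots$. A follower sets $\hat x_i(k)=x_{\xi'}(k)$, where $\xi'$ is a preselected point of the last cell it has decoded.

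The stream does not depend on the attack. A cell of trajectories shrinks when packets arrive and is held when they do not.

\subsection{Convergence Analysis}

\emph{\textbf{Theorem 1:} Consider the leader of this section, and let $s$ be any budget.
\begin{itemize}
\item If $\log q>h_s$, the above protocol achieves consensus under every attack that respects $s$.
\item If $\log q<h_s$, no protocol achieves consensus under the attack with $s_V=s$, even if this attack is known in advance.
\end{itemize}}

\emph{Proof:} See Appendix A. \hfill\IEEEQED

For linear budgets, Theorem 1 reduces to the familiar entropy threshold. The next lemma shows this by an argument of Bowen \cite{Bowen}.

\emph{Lemma 3: If $s(k)/k\to p>0$, then $h_s=h/p$.}

\emph{Proof:} The trivial cover gives $h_s\le h/p$. Now let $a>ph_s$ and $\varepsilon>0$. There are a cover $Y_1,Y_2,\ldots$ and integers $\kappa_j\ge1$ with $n(Y_j,\kappa_j,\varepsilon)\le2^{a\kappa_j-j-1}$. Enlarge the sets covering $Y_j$ to open sets of $d_{\kappa_j}$-diameter at most $2\varepsilon$, and assign them the length $\kappa_j$. By compactness, finitely many of these open sets $U$ cover $X$. Their lengths satisfy $\sum_U2^{-a\kappa(U)}\le1/2$. Let $\kappa^*$ be the largest length.

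Given $\xi$, choose $U_1\ni\xi$, then $U_2\ni f^{\kappa(U_1)}(\xi)$, and so on until the total length reaches $k$. Points with the same word $U_1U_2\cdots$ are within $2\varepsilon$ in $d_k$. The sum of $2^{-a\cdot\mathrm{length}}$ over all nonempty words is at most one. Thus $n(X,k,2\varepsilon)\le2^{a(k+\kappa^*)}$, and $h\le a$. \hfill\IEEEQED

We now ask when no budget is needed. A nonempty closed set $K$ with $f(K)\subseteq K$ is \emph{sensitive} if there is $\delta>0$ such that every nonempty relatively open subset of $K$ contains $\xi,\xi'$ with $\sup_k|x_\xi(k)-x_{\xi'}(k)|>\delta$.

\emph{\textbf{Theorem 2:} Consider the leader of this section, and fix any $q\ge2$.
\begin{itemize}
\item[(a)] Some protocol achieves consensus under all bounded attacks if and only if $h=0$.
\item[(b)] Some protocol achieves consensus under all non-permanent attacks if and only if there is no sensitive set. If a sensitive set exists, a single non-permanent attack defeats all protocols with any finite number of levels.
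\item[(c)] Some protocol guarantees
\[
|y_i(kT)-x_\xi(k)|\le\beta(s_V(k))
\]
for all $i,k,\xi$ and all bounded attacks, with a fixed function $\beta(m)\to0$, if and only if the family $\{g\circ f^k\}_{k\ge0}$ is equicontinuous.
\end{itemize}}

\emph{Proof:} (a) Consider the attack with one success every $B$ slots. Theorem 1 and Lemma 3 give $\log q\ge Bh$ for all $B$, so $h=0$ is necessary.

Conversely, let $h=0$. Choose $0=K_1<K_2<\cdots$ such that, for $l\ge2$, $K_l\ge l^2$ and $\log n(X,k,1/l)\le k/l^2$ for all $k\ge K_l$. Put $a_\tau=1/l$ for $K_l\le\tau<K_{l+1}$, and $s(k)=\lfloor\sum_{\tau<k}a_\tau\rfloor$. Then $s(k)\ge k/l-1$ for $K_l\le k<K_{l+1}$. Hence $s$ is a budget with $h_s=0$. Since $s(k)=o(k)$, every bounded attack respects $s$, and Theorem 1 applies.

(b) Let $K$ be sensitive with constant $\delta$, and let $U\subseteq K$ be nonempty and relatively open. We claim that $n(U,k,\delta/2)\to\infty$. Otherwise, subsets of $U$ whose points are pairwise more than $\delta/2$ apart in $\sup_kd_k$ have bounded size. A maximal such subset gives a cover of $U$ by finitely many closed subsets of $K$, each of $\sup_kd_k$-diameter at most $\delta$. One of them has nonempty interior in $K$, which contradicts sensitivity.

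Let $U_1,U_2,\ldots$ be a base of nonempty open sets of $K$. Choose $v_1<v_2<\cdots$ with $\log n(U_p,v_m,\delta/2)\ge m^2$ for all $p\le m$, and let $s=s_V$. Then $\log n(U_p,k,\delta/2)/s(k)\to\infty$ for each $p$. By Baire's theorem, every countable cover of $X$ has a member whose closure contains some $U_p$. Thus $h_s=\infty$, and Theorem 1 excludes every finite $q$.

Conversely, suppose that there is no sensitive set. We use a separability argument in the spirit of \cite{GM}. Fix $\varepsilon>0$. Call a set \emph{thin} if it is a countable union of sets in each of which any two points satisfy
\[
\limsup_{k\to\infty}|x_\xi(k)-x_{\xi'}(k)|\le\varepsilon.
\]
The union $O$ of all open thin sets is thin, because $X$ has a countable base. The set $f^{-1}(O)$ is open and thin, so it lies in $O$. Hence $K=X\setminus O$ is closed and $f(K)\subseteq K$. Suppose $K\ne\emptyset$. As $K$ is not sensitive, some open set $U$ meets $K$ in a nonempty set of $\sup_kd_k$-diameter at most $\varepsilon$. Then $U\subseteq O\cup(U\cap K)$ is thin, a contradiction. Thus $X$ is thin for every $\varepsilon$.

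It follows that there are points $\xi_1,\xi_2,\ldots$ with the following property. For every $\xi$ and $l$, there are integers $p_l,K_l$ such that
\begin{equation}\label{sep}
|x_\xi(k)-x_{\xi_{p_l}}(k)|\le1/l\quad\text{for all }k\ge K_l.
\end{equation}
The leader sends $(p_1,K_1),(p_2,K_2),\ldots$ in unary. A follower sets $\hat x_i(k)=x_{\xi_{p_l}}(k)$ for the largest received $l$ with $K_l\le k$. This $l$ tends to infinity under every non-permanent attack, and Lemma 1 gives consensus.

(c) If the family is equicontinuous, the set of sequences $x_\xi$ is compact in the supremum norm. For $l=1,2,\ldots$, the leader sends the index of a nearest point of a finite $1/l$-net, using a length that depends only on $l$. Followers use the last complete index. Lemma 1 and $s_V(k)\le k$ give $\beta$.

Conversely, let the first $m$ slots succeed and all later slots fail. Every finite part of this pattern extends to a bounded attack. By causality and (P), each $x_\xi$ stays within $\beta(m)$ of one of $q^m$ sequences for all $k\ge m$. Its first $m$ values lie in a compact cube. Since $m$ is arbitrary, $\{x_\xi\}$ is totally bounded in the supremum norm. On such a set, pointwise convergence implies uniform convergence. Hence $\xi\mapsto x_\xi$ is continuous in that norm, which is equicontinuity. \hfill\IEEEQED

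\emph{Corollary 1: Consider $N\ge2$ agents (\ref{agent}) without a leader, on a known strongly connected graph. Let each agent have its own reference generator $(X_j,f_j,g_j)$, whose initial state only it knows, and let the target be the average of the $N$ references. Each property in Theorem 2 is achievable if and only if every generator satisfies the corresponding condition.}

\emph{Proof:} Assign the successful slots cyclically to $N$ protocols, one led by each agent, and average the estimates. Each protocol sees at least $s_V(k)/N-1$ successes, and an attack that is bounded or non-permanent whenever $V$ is. Conversely, fix the states of all generators except the $j$th, and take $i\ne j$. Subtracting the fixed references from $Ny_i(kT)$ gives an estimate of the $j$th reference. It satisfies (P) with agent $j$ as the leader, which is all that the necessity proofs use. \hfill\IEEEQED

\emph{Remark 1 (Constant References):} Identity maps $f_j$ satisfy (b) and (c). On a known graph, the agents of \cite{Ran} can therefore reach exact average consensus with two levels under every non-permanent attack. For constants, bounded consecutive losses are not needed. Section V shows that for other motions the distinction matters.

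\section{Quantized Consensus with an Uncertain Leader}

Section III lets the leader compute its own future. We now drop this assumption. Let $x(k)\in[-1,1]$, $k\in\mathbb Z$, be any strictly stationary process. Ergodicity is not assumed, so random unknown parameters are allowed. In slot $k$ the leader has observed only $x(0),\ldots,x(k)$, and it may use private randomness. The attack and the followers' initial states and disturbances are nonrandom. Performance is measured by
\[
J_{i,n}=\frac1n\sum_{k=0}^{n-1}\E|y_i(kT)-x(k)|^2.
\]

Let $\sigma$ be the spectral measure, defined by $\E[x(k)x(0)]=\int e^{\mathrm ik\theta}d\sigma(\theta)$. Let $\theta_1,\theta_2,\ldots$ be its atoms, that is, the spectral lines. The power in the continuous spectrum is
\[
e_{\rm c}=\E[x(0)^2]-\sum_p\sigma(\{\theta_p\}).
\]
The spectral representation gives
\begin{equation}\label{split}
x(k)=\sum_pA_pe^{\mathrm ik\theta_p}+x_{\rm c}(k).
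\end{equation}
The $A_p$ are orthogonal to each other and to all $x_{\rm c}(k)$, and $\|x_{\rm c}(k)\|_2^2=e_{\rm c}$. Moreover, $A_{p,n}=\frac1n\sum_{k=0}^{n-1}x(k)e^{-\mathrm ik\theta_p}$ tends to $A_p$ in $L^2$.

Next, let $x_m(k)=2^{-m}\lfloor2^mx(k)\rfloor$. Let $\mathcal F^m_k$ be the $\sigma$-field generated by $x_m(\tau)$, $\tau\le k$, and let $\mathcal T_m=\bigcap_k\mathcal F_k^m$. The $\mathcal T_m$ increase with $m$ and generate a $\sigma$-field $\Pi$, known as the Pinsker $\sigma$-field \cite{RS}. Put
\[
e_{\rm p}=\|x(0)-\E[x(0)\mid\Pi]\|_2^2.
\]

\subsection{Protocol Design}

Both protocols below use $q=2$.

\emph{Spectral protocol:} Choose $n_l$ such that $\sum_{p\le l}\|A_{p,n_l}-A_p\|_2\le1/l$. This choice depends only on $\sigma$. Message $l$ has a fixed length and lists numbers $\hat A_p$ within $l^{-2}$ of $A_{p,n_l}$, for $p\le l$. It occupies fixed positions in the stream, all beyond position $n_l$, so the leader has the required data in time. A follower uses the last complete message and sets
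\[
\hat x_i(k)=\mathrm{sat}\Big(\mathrm{Re}\sum_{p\le l}\hat A_pe^{\mathrm ik\theta_p}\Big).
\]

\emph{Model-free protocol:} A \emph{forecaster} consists of positive integers $m,w,n$ and a map from the last $w$ samples of $x_m$ to rational vectors in $[-1,1]^n$. Applied in slot $t$, it predicts $x(t+n),\ldots,x(t+2n-1)$. Its \emph{risk} is the expected squared error per predicted sample. Let $b\ge1$ be the number of bits needed to index its range. The forecaster is \emph{$B$-admissible} if $B(b+N)\le n$. In that case its forecast reaches all followers in time, provided that any $B$ consecutive slots contain a success.

There are countably many forecasters. We fix an enumeration and choose among them by exponential weighting, as is done for source codes in \cite{WM}.

Time is divided into epochs, and epoch $j$ consists of $j$ rounds of $j$ slots. At the start of an epoch, all agents set $B$ to one plus the longest run of losses seen so far. Let $\mathcal C_j$ contain the $B$-admissible forecasters among the first $j$ that have $w,n\le\sqrt j$. If $\mathcal C_j$ is empty, the agents idle.

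In each round, the leader draws a forecaster from $\mathcal C_j$ and announces it during the first $B(\lceil\log j\rceil+N)$ slots. The rest of the round, if any, is divided into frames of length $n$. In each frame the leader sends the forecast for the next one. Followers use the forecasts in the complete frames after the first, and use $0$ elsewhere.

After the round, the leader computes for each $c\in\mathcal C_j$ the average squared error that $c$ would have produced, divided by $4$. This loss lies in $[0,1]$. The next draw gives $c$ a probability proportional to $\exp(-\Lambda_c\sqrt{8(\ln j)/j})$, where $\Lambda_c$ is its total loss so far in the epoch.

\subsection{Convergence Analysis}

In the lower bounds below, the leader's symbols may be arbitrary random variables. In particular, the leader may know the attack and the whole future of $x$.

\emph{\textbf{Theorem 3:} Let $x$ be stationary with values in $[-1,1]$.
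\begin{itemize}
\item The spectral protocol satisfies $\limsup_nJ_{i,n}\le e_{\rm c}$ for all $i$ under every non-permanent attack.
\item There is a non-permanent attack, depending only on $\sigma$, under which $\liminf_nJ_{i,n}\ge e_{\rm c}$ for every follower, every finite $q$, and every protocol.
\end{itemize}}

\emph{Proof:} If message $l$ is in use at time $k$, then (\ref{split}) gives
\[
\|\hat x_i(k)-x(k)\|_2\le\sqrt{e_{\rm c}}+\frac2l+\Big(\sum_{p>l}\sigma(\{\theta_p\})\Big)^{1/2}.
\]
The index $l$ is nonrandom and tends to infinity with $k$. Lemma 1 gives the first claim.

For the second claim, put $w(k)=\mathrm{sat}(y_i(kT))$. This does not increase the error. By (P), $w(0),\ldots,w(n-1)$ lie in a subspace of $L^2$ of dimension at most $q^{s_V(n)}$. Let $P$ be the orthogonal projection onto it. Project $x(k)-w(k)$ onto the closed span of the process $x_{\rm c}$, and use $\|w(k)\|_2\le1$. This yields
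\begin{align*}
\|x(k)-w(k)\|_2^2&\ge e_{\rm c}-2|\langle x_{\rm c}(k),w(k)\rangle|\\
&\ge e_{\rm c}-2\|Px_{\rm c}(k)\|_2.
\end{align*}
Let
\[
a_n=\frac2n\sum_{\tau=0}^{n-1}|\langle x_{\rm c}(\tau),x_{\rm c}(0)\rangle|.
\]
The spectral measure of $x_{\rm c}$ has no atoms, so $a_n\to0$ by Wiener's lemma. The Gram matrix of $x_{\rm c}(0),\ldots,x_{\rm c}(n-1)$ has absolute row sums at most $na_n$. Thus $\sum_{k<n}|\langle x_{\rm c}(k),\psi\rangle|^2\le na_n$ for every unit vector $\psi$. Sum this over an orthonormal basis of the range of $P$ and apply the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{wiener}
J_{i,n}\ge e_{\rm c}-2\big(q^{s_V(n)}a_n\big)^{1/2}.
\end{equation}
Finally, choose $v_1<v_2<\cdots$ such that $a_n\le2^{-m^2}$ for all $n>v_m$. Then $q^{s_V(n)}a_n\to0$ for every $q$. \hfill\IEEEQED

Bounded attacks require one more lemma.

\emph{Lemma 4: For every $B$, the infimum of the risk over $B$-admissible forecasters is at most $e_{\rm p}$.}

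\emph{Proof:} Fix $\varepsilon>0$. By martingale convergence, there are $m$ and a $\mathcal T_m$-measurable variable $\eta(0)$, with finitely many rational values in $[-1,1]$, such that $\|x(0)-\eta(0)\|_2^2\le e_{\rm p}+\varepsilon$. Its time shifts $\eta(k)$ are also $\mathcal T_m$-measurable.

We recall why $\eta$ has entropy rate zero. Let $\bar h$ be the entropy rate of $x_m$, and let $x_m^{(n)},\eta^{(n)}$ be the blocks at times $0,\ldots,n-1$. The Kolmogorov--Sinai generator theorem gives $H(x_m^{(n)},\eta^{(n)})=n\bar h+o(n)$. Also,
\[
H(x_m^{(n)}\mid\eta^{(n)})\ge H(x_m^{(n)}\mid\mathcal F^m_{-1})=n\bar h.
\]
Subtracting gives $H(\eta^{(n)})=o(n)$.

Let $Y=(\eta(n),\ldots,\eta(2n-1))$, and let $D$ be the set of its values of probability at least $2^{-n/(2B)}$. Then $|D|\le2^{n/(2B)}$. By Markov's inequality and $H(Y)=o(n)$, we have $\Pr(Y\notin D)\le\varepsilon$ for large $n$. Since $Y$ is $\mathcal F^m_0$-measurable, it agrees with a function of finitely many samples $x_m(\tau)$, $\tau\le0$, with probability at least $1-\varepsilon$. Replace the values of this function outside $D$ by an element of $D$. For large $n$, the result is a $B$-admissible forecaster with risk at most $e_{\rm p}+9\varepsilon$. \hfill\IEEEQED

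\emph{\textbf{Theorem 4:} Let $x$ be stationary with values in $[-1,1]$.
\begin{itemize}
\item The model-free protocol satisfies $\limsup_nJ_{i,n}\le e_{\rm p}$ for all $i$ under every bounded attack. It needs neither the law of $x$ nor the bound on the losses.
\item For every $q$ and $\varepsilon>0$, there is a periodic bounded attack under which $\liminf_nJ_{i,n}\ge e_{\rm p}-\varepsilon$ for every follower and every protocol.
\end{itemize}}

\emph{Proof:} Under a bounded attack, the value of $B$ is eventually constant and valid. From then on all forecasts arrive in time, and the losses do not depend on the leader's draws.

Fix a $B$-admissible forecaster $c$. It lies in $\mathcal C_j$ for large $j$, and its forecasts would cover all but $o(j)$ slots of a round. By stationarity, four times its expected loss tends to its risk. Exponential weighting over $j$ rounds, with at most $j$ experts and losses in $[0,1]$, has expected regret at most $\sqrt{(j/2)\ln j}$ \cite[Theorem 2.2]{CL}. Thus the expected average squared estimation error in epoch $j$ is at most $\mathrm{risk}(c)+o(1)$. An epoch is a vanishing fraction of the elapsed time. Lemmas 1 and 4 now give the first claim.

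For the second claim, let one slot in every $B$ succeed. Let $Z$ consist of the leader's symbols delivered before slot $n$, so that $H(Z)\le\lceil n/B\rceil\ln q$. Fix $m,L\ge1$, and write $\mathcal F_k=\mathcal F_k^m$. Pinsker's inequality and $|x_m|\le1$ give
\begin{align*}
&\big\|\E[x_m(k)\mid Z,\mathcal F_{k-L}]-\E[x_m(k)\mid\mathcal F_{k-L}]\big\|_2^2\\
&\qquad\le2I(x_m(k);Z\mid\mathcal F_{k-L})\\
&\qquad\le2H(Z\mid\mathcal F_{k-L})-2H(Z\mid\mathcal F_k).
\end{align*}
The sum of the right side over $0\le k<n$ telescopes and is at most $2LH(Z)$. By (P), $\mathrm{sat}(y_i(kT))$ is a function of $Z$. It therefore estimates $x_m(k)$ no better than $\E[x_m(k)\mid Z,\mathcal F_{k-L}]$ does. Replacing $x_m$ by $x$ changes its squared error by at most $2^{2-m}$. By orthogonality,
\begin{align*}
\liminf_nJ_{i,n}\ge{}&\|x_m(0)-\E[x_m(0)\mid\mathcal F_{-L}]\|_2^2\\
&-2^{2-m}-2L(\ln q)/B.
\end{align*}
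By reverse martingale convergence, as $L\to\infty$ the first term tends to the squared distance from $x_m(0)$ to $L^2(\mathcal T_m)$. This is at least its squared distance to $L^2(\Pi)$, which tends to $e_{\rm p}$ as $m\to\infty$. Choose $m$, then $L$, then $B$ large enough. \hfill\IEEEQED

\subsection{Discussion}

\emph{Remark 2 (Optimality of Holding):} The spectral protocol holds the constants $A_p$ and refines them when packets arrive. Holding a constant reference, as in \cite{Ran}, corresponds to the line $\theta=0$. By Theorem 3, this protocol and a fixed attack form a saddle point. The value depends only on the autocorrelation of $x$, although all nonlinear protocols compete.

\emph{Remark 3 (Required Data Rate):} Theorems 2 to 4 give the same answer for every finite $q\ge2$. Against an entire attack class, additional levels do not help. They help only against a specified budget, and for a known leader Theorem 1 says by how much.

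\section{Examples}

\subsection{Nonlinear Examples}

The following leaders show that the three conditions in Theorem 2 are distinct.

\subsubsection{Known Frequency} For $x(k)=\cos(\omega k+\phi)$ with $\omega$ fixed and $\phi$ as the initial state, the outputs are equicontinuous. All three properties hold.

\subsubsection{Bistable Leader} Let $f(\xi)=(3\xi-\xi^3)/2$ and $g(\xi)=\xi$ on $[-1,1]$. Every orbit converges to $-1$, $0$, or $1$. These three points satisfy (\ref{sep}), so every non-permanent attack can be tolerated. Equicontinuity fails at $0$, so no bound as in (c) exists.

\subsubsection{Frequencies Unknown to the Followers} Let
\[
x(k)=\frac1d\sum_{p=1}^d\cos(\omega_pk+\phi_p).
\]
The state consists of the phases and the frequencies. The $\omega_p$ range over disjoint nondegenerate closed intervals in $(0,\pi)$.

A grid gives $n(X,k,\varepsilon)=O(k^d)$. Conversely, suppose that two states differ by at least $C/k$ in some $\omega_p$. Correlate the difference of their outputs with $\cos(\omega_p\tau+\phi_p)$ over $\tau<k$. Summing geometric series shows that the average is at least $d^{-1}(1/2-O(1/C)-O(1/k))$. For large $C$ and $k$, the two states are thus at least $1/(4d)$ apart in $d_k$. Hence $n(U,k,\varepsilon)$ has order $k^d$ for every nonempty open $U$ and every $\varepsilon<1/(4d)$. By Baire's theorem,
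\[
h_s=d\limsup_{k\to\infty}\frac{\log k}{s(k)}.
\]

If the successful slots are $\lceil\gamma^m\rceil$ with $\gamma>1$, consensus is possible for $q>\gamma^d$ and impossible for $q<\gamma^d$. For one oscillator and three levels, the critical growth factor of the outages is exactly three. Here (a) holds and (b) fails.

\subsubsection{Chaotic Leader} For $f(\xi)=2\xi^2-1$ and $g(\xi)=\xi$ on $[-1,1]$, one has $h=1$, so even (a) fails.

\subsection{Comparative Example}

Let $x(k)=\frac12\cos(\Omega k+\Phi)+\nu(k)$. Here $\Omega\in(0,\pi)$, the phase $\Phi$ is uniform, the $\nu(k)$ are uniform on $[-\frac12,\frac12]$, and all these variables are independent.

Since $\nu(0)$ is independent of the past and of $(\Omega,\Phi)$, we have $e_{\rm p}\ge1/12$. A leader that knew $(\Omega,\Phi)$ could send their binary digits and attain $1/12$ under every bounded attack. The lower bound of Theorem 4 then shows that $e_{\rm p}=1/12$. The model-free protocol attains this value from the noisy samples alone.

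If $\Omega$ is a known constant, then $e_{\rm c}=1/12$ as well. If $\Omega$ is uniform on an interval, however short, then $e_{\rm c}=1/8+1/12$, which is the entire power of $x$. In this case $a_n=O((\log n)/n)$. By (\ref{wiener}), under the attack $v_m=m!$ no protocol with finitely many levels does asymptotically better than keeping the followers at zero.

\section{Conclusions}

For acknowledged network-wide DoS attacks, we determined the critical data rate for following a known nonlinear leader under any attack budget, and identified the leaders for which no budget is needed. For bounded stationary leaders, we obtained the exact minimax errors under bounded and under non-permanent attacks.

These results describe fundamental limits. The protocols use growing memory and an exact clock, and those of Section III are existence results that use the leader's exact state. The boundary case $\log q=h_s$ is not decided. Finite-memory protocols, attacks on individual links, and the optimal mean-square error for intermediate budgets remain to be studied.

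\section*{Appendix A: Proof of Theorem 1}

Let $L_j(\xi)$ be the total length of the codewords of $Q_1(\xi),\ldots,Q_j(\xi)$. We first show that nesting the cells costs nothing asymptotically.

\emph{Proposition 1:} For every $\xi$,
\[
L_j(\xi)\log q\le(R+o(1))m_j\quad\text{as }j\to\infty.
\]

\emph{Proof of Proposition 1:} Let $\mathbf l=(l_1,\ldots,l_j)$ be the history of $\xi$, and let $W$ be the set of points with this history. By (\ref{cover}), $W$ is a union of at most $2^{Rm_j}$ sets of $d_{k_j}$-diameter at most $\varepsilon_{l_j}$.

Take one of these sets and an index $i\le j$. The set lies in $\{\xi':l_i(\xi')=l_i\}$. Its $d_{k_i}$-diameter is at most $\varepsilon_{l_i}$, because $k_i\le k_j$ and $l_i\le l_j$. By Lemma 2, it meets at most $(1+Rm_i)2^{Rm_i/l_i}$ cells of $\mathcal P_i$. A cell of $\mathcal Q_j$ is determined by one cell from each $\mathcal P_i$. Therefore
\[
\log M(\mathbf l)\le Rm_j+\sum_{i\le j}\Big(\frac{Rm_i}{l_i}+\log(1+Rm_i)\Big).
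\]
The $m_i$ grow geometrically and $l_i(\xi)\to\infty$, so the sum is $o(m_j)$.

The logarithms in (\ref{length}) telescope, and $\mu(X)\le1$. Hence
\begin{align*}
L_j(\xi)\log q&\le2j\log q-\log\mu(Q_j(\xi))\\
&\le2j\log q+j+\log j!+\log M(\mathbf l).
\end{align*}
The first three terms are $o(m_j)$. \hfill\IEEEQED

\emph{Proof of Theorem 1:} Let $\log q>h_s$, and let $s_V\ge s-c$ for a constant $c$. Since $\lambda R<\log q$, Proposition 1 gives $m_{j-1}-L_j(\xi)\to\infty$. For large $j$ and $k_{j-1}<k\le k_j$, it follows that
\[
s_V(k)-N\ge m_{j-1}-c-N\ge L_j(\xi).
\]
Thus every follower has decoded $Q_j(\xi)$, or a cell inside it, when it computes $\hat x_i(k)$. By (\ref{diam}),
\[
|\hat x_i(k)-x_\xi(k)|\le12/l_j(\xi)\to0.
\]
Lemma 1 gives consensus.

Conversely, suppose that a protocol achieves consensus when $s_V=s$. Fix the followers' initial states and disturbances, and fix $\varepsilon>0$. The sets
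\[
Y_p=\{\xi:|y_1(kT)-x_\xi(k)|\le\varepsilon/2\text{ for all }k\ge p\}
\]
cover $X$. Classify the points of $Y_p$ by the leader's first $s(k)$ delivered symbols, and by the intervals of an $\varepsilon$-grid that contain $x_\xi(0),\ldots,x_\xi(p-1)$. By (P), each class has $d_k$-diameter at most $\varepsilon$. Hence
\[
n(Y_p,k,\varepsilon)\le\lceil2/\varepsilon\rceil^pq^{s(k)}.
\]
Since $s(k)\to\infty$, (\ref{hs}) gives $h_s\le\log q$. \hfill\IEEEQED

\section*{Appendix B: Proof of Lemma 1}

We replace the linear ESO of \cite{Ran} by Levant's exact differentiator. Write $[e]^a=|e|^a\mathrm{sign}(e)$ and $\alpha_j=(r+1-j)/(r+1)$. Solutions are understood in Filippov's sense. We use the following result \cite{Lev03,Lev05}. There are gains $\gamma_1,\ldots,\gamma_{r+1}$ such that all solutions of
\begin{equation}\label{levant}
\begin{aligned}
\dot e_j&=e_{j+1}-\gamma_j[e_1]^{\alpha_j},\quad 1\le j\le r,\\
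\dot e_{r+1}&\in-\gamma_{r+1}\mathrm{sign}(e_1)+[-1,1]
\end{aligned}
\end{equation}
reach zero in finite time and stay there. The settling time tends to zero uniformly as $e(0)\to0$.

Drop the index $i$. Let $\varphi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. On $[(k-1)T,kT]$, put
\[
y_d(t)=\hat x(k-1)+\big(\hat x(k)-\hat x(k-1)\big)\varphi(t/T-k+1).
\]
The derivatives of $y_d$ up to order $r$ are bounded independently of $\hat x$. Define $c_j$ by $(\zeta+2/T)^r=\zeta^r+\sum_{j=1}^rc_j\zeta^{j-1}$, and let
\[
u^*(\rho,F,t)=-F+y_d^{(r)}-\sum_{j=1}^rc_j\big(\rho_j-y_d^{(j-1)}\big).
\]
Suppose that $u^*$ is applied from any time on, starting within distance one of the set of initial values of $\rho$. The tracking error then obeys a linear equation with all poles at $-2/T$. In particular, $\|\rho\|\le b$ for a fixed $b$.

As long as $\|\rho\|\le b+1$, Assumptions A2 and A3 bound $z$, and they bound $|u^*|$ by some $U>0$. If also $|u|\le U$, they bound $\|\dot\rho\|$ and $|\dot F|$ by some $C_1>0$. Apply
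\begin{align*}
\dot{\hat\rho}_j&=\hat\rho_{j+1}+\delta_{jr}u-\gamma_jL^{1-\alpha_j}[\hat\rho_1-y]^{\alpha_j},\quad j\le r,\\
\dot{\hat\rho}_{r+1}&=-\gamma_{r+1}L\,\mathrm{sign}(\hat\rho_1-y),\\
u&=U\,\mathrm{sat}\big(u^*(\hat\rho,\hat\rho_{r+1},t)/U\big),
\end{align*}
with zero initial state. Here $\delta_{jr}$ is the Kronecker delta and $\hat\rho=(\hat\rho_1,\ldots,\hat\rho_r)$.

For $L\ge C_1$, the scaled error $e=(\hat\rho-\rho,\hat\rho_{r+1}-F)/L$ solves (\ref{levant}) as long as $\|\rho\|\le b+1$, and $e(0)=O(1/L)$. Take $L$ so large that the settling time is at most $1/C_1$. Until that time, $\rho$ moves a distance of at most one. Afterwards $e=0$ and $u=u^*$, so $\|\rho\|\le b$. The bound $b+1$ is therefore never reached. The tracking error is $O(e^{-t/T})$ uniformly, and $y_d(kT)=\hat x(k)$. \hfill\IEEEQED

\end{document}
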